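# How Many Innovations Does the Cover and Pombra Optimal Input Need? Exact Counts, Sharp Bounds and Uniqueness

Claude

*Autonomous unpublished manuscript*

**Abstract.** Charalambous, Kourtellaris and Louka write an input attaining the Cover and Pombra $n$-block feedback capacity as a function of a sufficient statistic, plus an independent Gaussian innovation at each time. We ask how many of these innovations are nonzero. For a scalar channel with any nonsingular Gaussian noise, any block length and any positive power, we describe all optimal inputs. Their numbers of innovations fill an interval whose ends we determine, and the optimum is unique exactly when the ends coincide. The lower end is at most $\lceil n/2\rceil$, and at most $1+\max_t\operatorname{rank}A_t$ for time-varying state space noise with transition matrices $A_t$. Stationary autoregressive noise attains both bounds at high power. Finally, for fixed power and nonwhite stationary noise with a strictly positive real-analytic spectral density, rational or not, the number of innovations of every optimal input is bounded independently of $n$.

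## I. Introduction, Main Results, and Comparison with Known Results

### A. The Cover and Pombra Problem and Its Innovations

Consider the scalar additive Gaussian noise channel with noiseless feedback,

$$Y_t=X_t+V_t,\quad t=1,\dots,n,\qquad \frac1n\sum_{t=1}^n\mathbf E X_t^2\le\kappa .\tag{I.1}$$

Throughout, $\kappa>0$, and the noise vector $V$ has law $N(0,K_V)$ with $K_V\succ0$. An *input* is a vector

$$X=\mathbf BV+\overline Z,\qquad \overline Z\sim N(0,Q)\ \text{ independent of }V,\tag{I.2}$$

with $\mathbf B$ strictly lower triangular. We identify the input with the pair $(\mathbf B,Q)$. The $n$-block feedback capacity of Cover and Pombra [1] is

$$C_n^{fb}(\kappa)=\max\ \frac12\log\frac{\det K_Y}{\det K_V},\tag{I.3}$$

where the maximum is over inputs satisfying (I.1). A maximizer is called *optimal*.

Charalambous, Kourtellaris and Louka [2] rewrite (I.3) sequentially in terms of the innovations

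$$Z_t=X_t-\mathbf E\{X_t\mid V^{t-1},Y^{t-1}\}=\overline Z_t-\mathbf E\{\overline Z_t\mid \overline Z^{t-1}\}.$$

The $n$ variances $K_{Z_t}$ are decision variables in their formula. We study the *number of innovations*

$$r(X)=\#\{t:K_{Z_t}>0\}=\operatorname{rank}Q .\tag{I.4}$$

This is the number of independent real symbols that the encoder must supply, that is, the message dimension of the corresponding linear code. Let $r_{\min}$ and $r_{\max}$ be its smallest and largest values over optimal inputs.

### B. Main Results

One of our bounds concerns the noise model of [2].

**Definition I.1.** A partially observable state space (PO-SS) realization of $V$ is

$$S_{t+1}=A_tS_t+B_tW_t,\qquad V_t=C_tS_t+N_tW_t,$$

where $S_1,W_1,W_2,\dots$ are independent zero mean Gaussian vectors and $N_tW_t$ has positive variance. Neither stability nor time invariance is assumed.

We prove the following.

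**R1)** For every $K_V\succ0$, a recursion generates all optimal inputs from the one based on the sufficient statistic. It gives exact formulas for $r_{\min}$, $r_{\max}$ and the dimension of the optimal set. The optimum is unique if and only if $r_{\min}=r_{\max}$ (Theorem II.1).

**R2)** Always $r_{\min}\le\lceil n/2\rceil$, and for PO-SS noise $r_{\min}\le1+\max_t\operatorname{rank}A_t$. For almost every $K_V$, the optimum is unique at all powers (Theorem II.2).

**R3)** Both bounds are sharp. Consider the stationary noise $V_t=aV_{t-m}+W_t$, with $0<|a|<1$, $n\ge2m+1$ and sufficiently large power. It requires $m+1$ innovations if $a^2>(\sqrt5-1)/2$, and $m$ if $a^2<(\sqrt5-1)/2$. If its initial state is known instead, it requires $m$ in both cases (Theorem II.3).

**R4)** For fixed $\kappa$ and nonwhite stationary noise with a strictly positive real-analytic spectral density, $r_{\max}$ is bounded in $n$ (Theorem II.4).

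Corollary II.1 converts these bounds into linear codes. At any fixed error probability, for PO-SS noise of bounded state dimension or noise as in R4), these codes come within a constant number of nats of $C_n^{fb}(\kappa)$.

### C. Relation to Earlier Work

The closest results are two rank bounds. Ordentlich [3] obtained rank at most $m$ for moving average noise of order $m$. Liu and Elia [4, Proposition 6] obtained rank at most $m+1$ for time-invariant ARMA channels of order $m$. Result R2) extends these bounds to time-varying, partially observed and unstable noise. Theorem II.3 shows that $m+1$ does occur for stationary noise, and that other optimal inputs can have rank at least $2m$. To our knowledge, the exact count, the description of the optimal set and the uniqueness criterion are new.

For the limit per unit time, Kim [5] asserted that the feedback-independent part of the input can be removed, and Derpich and Østergaard [6] found a gap in the proof. The assertion was proved for rational spectra by Fay and Sabag [7]; see also Su, Xu and Han [8]. Su and Han [9] show that a message of dimension at most $m$ attains the limit for invertible ARMA noise of order $m$. These results do not determine the number of nonzero $K_{Z_t}$ at finite $n$. By R3), dimension $m$ can fail to be optimal at every $n\ge 2m+1$. By R4), all but boundedly many $K_{Z_t}$ nevertheless vanish exactly, also for positive analytic spectra that are not rational.

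We use several known ideas. The convex form of (I.3) is due to Boyd and Ordentlich (see [5]). The water-filling and orthogonality conditions in Lemma II.1 appear in [3], [5]. Sufficient statistics come from Yang, Kavčić and Tatikonda [10], whose method of matching marginal laws we follow, and, for hidden states, from [2] and Sabag, Kostina and Hassibi [11]. Sending an old estimation error in place of a new symbol is the idea of Schalkwijk and Kailath [12].

## II. The Innovations of Optimal Inputs

### A. Notation

Logarithms are natural. Zero mean Gaussian variables are treated as vectors with norm $\|\xi\|=(\mathbf E\xi^2)^{1/2}$, so conditional expectations are orthogonal projections. The Euclidean norm is $|\cdot|$. For matrices, $\|\cdot\|$ is the operator norm, $\|\cdot\|_F$ is the Frobenius norm, and $\langle\cdot,\cdot\rangle$ is the trace inner product.

Let $K_V=LL^T$ be the Cholesky factorization, and let $\epsilon=L^{-1}V$. For an input, put $F=\mathbf E\{Y\epsilon^T\}=(I+\mathbf B)L$. Then $F-L$ is strictly lower triangular, and

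$$K_Y=FF^T+Q\succ0,\qquad \mathbf E|X|^2=\|F-L\|_F^2+\operatorname{tr}Q=\operatorname{tr}K_Y-2\langle L,F\rangle+\operatorname{tr}K_V.\tag{II.1}$$

We use a form of the sufficient statistic that does not require a realization:

$$\xi_t=\mathbf E\{(V_t,\dots,V_n)^T\mid V^{t-1}\},\qquad \Delta_t=\xi_t-\mathbf E\{\xi_t\mid Y^{t-1}\}.$$

It evolves according to

$$\begin{pmatrix}V_t\\ \xi_{t+1}\end{pmatrix}=\xi_t+(L_{tt},\dots,L_{nt})^T\epsilon_t .\tag{II.2}$$

Define the spaces

$$\mathcal Y_t=\operatorname{span}(Y^{t-1}),\qquad \mathcal P_t=\operatorname{span}(V^{t-1},Y^{t-1})\ominus\mathcal Y_t,\qquad \mathcal E_t=\operatorname{span}(\Delta_t)\subseteq\mathcal P_t .$$

Thus $\mathcal P_t$ is the part of the past known only to the encoder, and $\mathcal E_t$ is the part of it that bears on the future noise. Since $\operatorname{span}(V^{t-1},Y^{t-1})=\operatorname{span}(V^{t-1})\oplus\operatorname{span}(Z^{t-1})$ and $\dim\mathcal Y_t=t-1$,

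$$\dim\mathcal P_t=\#\{s<t:K_{Z_s}>0\}.\tag{II.3}$$

### B. Quantities Common to All Optimal Inputs

**Lemma II.1.** Optimal inputs exist. They all have $\mathbf E|X|^2=n\kappa$ and the same output covariance $R$. There is $\lambda>0$ such that each of them maximizes $\lambda\log\det K_Y-\mathbf E|X|^2$ over all inputs. Put $\Psi=R-\lambda I$ and $\Phi=I-\lambda R^{-1}$. Every optimal input has the following properties.

(i) $\Psi\succeq0$, $\Psi Q=\Phi Q=0$, and $Q\preceq\lambda I$.

(ii) The matrix $U=\Phi F-L$ is upper triangular and does not depend on the optimal input.

(iii) $X_t\perp\mathcal Y_t$. Moreover, $\Psi_{ts}=\mathbf E V_tY_s$ for $s<t$, and $\Psi_{tt}=\mathbf EV_tY_t+U_{tt}L_{tt}$.

(iv) If $\|V_t\|\le\sigma$ for all $t$, then

$$\sum_s(L+U)_{ts}^2\le\Psi_{tt}\le2\sigma(\sqrt\lambda+2\sigma),\qquad \big|\|X_t\|-\sqrt\lambda\big|\le3\sigma,\qquad |\sqrt\kappa-\sqrt\lambda|\le3\sigma .$$

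*Proof.* In the variables $(F,K_Y)$, the constraint $K_Y\succeq FF^T$ is convex and the power is affine, by (II.1). The feasible set is compact and $\log\det$ is strictly concave, so an optimum exists and $R$ is unique. The input $X=0$ satisfies the power constraint strictly, so that constraint has a Lagrange multiplier. The multiplier is positive because $\log\det K_Y$ is unbounded without the constraint. Call it $1/\lambda$. Complementary slackness gives $\mathbf E|X|^2=n\kappa$.

(i) The Lagrangian is $\lambda\log\det(FF^T+Q)-\|F-L\|_F^2-\operatorname{tr}Q$, and its gradient in $Q$ is $-\Phi$. Hence $\Phi\succeq0$ and $\Phi Q=0$, and the same holds for $\Psi=R\Phi$. If $\Pi$ is the orthogonal projection onto $\ker\Psi$, then $Q=\Pi Q\Pi\preceq\Pi R\Pi=\lambda\Pi$.

(ii) The gradient in $F$ is $-2U$, so the strictly lower part of $U$ vanishes. If $(F_1,R)$ and $(F_2,R)$ are optimal, so is their midpoint, which has

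$$Q=\tfrac12(Q_1+Q_2)+\tfrac14(F_1-F_2)(F_1-F_2)^T .$$

By (i), $\Phi(F_1-F_2)=0$.

(iii) We have $\Psi=\Phi FF^T=(L+U)F^T=\mathbf E\{VY^T\}+UF^T$. The matrix $UF^T$ is upper triangular with diagonal entries $U_{tt}L_{tt}$. Also, $\mathbf E\{XY^T\}=R-\mathbf E\{VY^T\}=\lambda I+UF^T$ is upper triangular.

(iv) Since $0\preceq\Phi\preceq I$ and $\Phi$ commutes with $R$, we have $(L+U)(L+U)^T=\Phi R\Phi\preceq\Psi$. This gives the first inequality. Next,

$$R_{tt}-\lambda=\Psi_{tt}=\sum_{s<t}L_{ts}F_{ts}+(L+U)_{tt}L_{tt}\le\sigma\sqrt{R_{tt}}+\sigma\sqrt{\Psi_{tt}}\le2\sigma\sqrt{R_{tt}} .$$

Hence $\sqrt\lambda\le\|Y_t\|\le\sqrt\lambda+2\sigma$. The remaining claims follow from $X_t=Y_t-V_t$ and $\kappa=\frac1n\sum_t\|X_t\|^2$. ∎

**Lemma II.2.** For each $t$, the law of $(X_t,\xi_t,Y^{t-1})$ is the same for all optimal inputs.

*Proof.* We check the second moments. Those of $Y^{t-1}$ and of $\xi_t$ are fixed by $R$ and $K_V$, and $X_t\perp\mathcal Y_t$. By Lemma II.1(ii) and (iii), $\mathbf EV_uY_s$ is the same for all optimal inputs whenever $u\ge s$. This fixes $\mathbf EX_t^2$, and also $\mathbf EV_uX_t$ for $u\ge t$. Finally, $V_u-\mathbf E\{V_u\mid V^{t-1}\}$ is independent of $(X_t,Y^{t-1})$. So $\xi_t$ has the same covariances with $(X_t,Y^{t-1})$ as $(V_t,\dots,V_n)^T$ does. ∎

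The following quantities, computed from any optimal input, therefore depend only on $(K_V,\kappa)$:

$$k_t=\dim\mathcal E_t,\qquad \Lambda_t=\mathbf E\{X_t\Delta_t^T\}\,(\mathbf E\Delta_t\Delta_t^T)^{\dagger},\qquad q_t=\|X_t-\Lambda_t\Delta_t\|^2,\qquad \mathcal T=\{t:q_t>0\}.\tag{II.4}$$

Here $\dagger$ denotes the pseudoinverse.

### C. All Optimal Inputs and the Exact Count

We now prove R1).

**Theorem II.1.** Let $K_V\succ0$ and $\kappa>0$, and write $\mathcal T=\{t_1<t_2<\cdots\}$.

(a) An input is optimal if and only if, for every $t$,

$$X_t=\Lambda_t\Delta_t+\eta_t+Z_t,\qquad \eta_t\in\mathcal P_t\ominus\mathcal E_t,\qquad \|\eta_t\|^2+K_{Z_t}=q_t .\tag{II.5}$$

We call the optimal input with $\eta_t=0$ for all $t$ the *central input*.

(b) The set $\mathcal T$ is nonempty, and

$$r_{\min}=1+\max_{t\in\mathcal T}k_t,\qquad r_{\max}=|\mathcal T| .\tag{II.6}$$

Every integer between these values is the number of innovations of some optimal input.

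(c) The optimal input is unique if and only if $r_{\min}=r_{\max}$.

(d) An optimal input is determined by $\mathbf B$, and the optimal matrices $\mathbf B$ form a compact convex set of dimension $\sum_j(j-1-k_{t_j})$.

*Proof.* (a) For an optimal input, $X_t-Z_t$ lies in $\operatorname{span}(V^{t-1},Y^{t-1})$ and is orthogonal to $\mathcal Y_t$, so it lies in $\mathcal P_t$. Its projection onto $\mathcal E_t$ is $\Lambda_t\Delta_t$. This gives (II.5).

Conversely, assume (II.5). We show by induction that $(\xi_t,Y^{t-1})$ has the optimal law. This is trivial for $t=1$, so suppose it holds at time $t$. Then $\Delta_t$ is the same linear function of $(\xi_t,Y^{t-1})$ as for an optimal input, and $\dim\mathcal E_t=k_t$. The variable $\eta_t+Z_t$ has variance $q_t$ and is orthogonal to

$$\mathcal E_t\oplus\mathcal Y_t=\operatorname{span}(\xi_t,Y^{t-1}).$$

Hence $(X_t,\xi_t,Y^{t-1})$ has the optimal law. Since $\epsilon_t$ is independent of this triple, (II.2) gives the claim at time $t+1$. The input thus has energy $n\kappa$ and output covariance $R$, so it is optimal.

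Note that (II.5) may be run forward in time, with any admissible $\eta_t$ and a new independent $Z_t$ at each step. The result is always of the form (II.5) and (I.2), and so is optimal.

(b) By (II.5), $K_{Z_t}=0$ outside $\mathcal T$, and the central input has $K_{Z_t}=q_t$. So $r_{\max}=|\mathcal T|$. An input with $Q=0$ has value zero in (I.3), whereas $C_n^{fb}(\kappa)>0$. So $\mathcal T$ is nonempty.

For $t\in\mathcal T$, the space $\mathcal P_t\oplus\operatorname{span}(Z_t)$ contains $\mathcal E_t$ and the nonzero vector $\eta_t+Z_t\perp\mathcal E_t$. By (II.3), every optimal input has $r(X)\ge k_t+1$.

Now let $1+\max_{t\in\mathcal T}k_t\le r\le|\mathcal T|$. At times $t_1,\dots,t_r$ choose $\eta_t=0$. At each later $t\in\mathcal T$ we have, inductively,

$$\dim(\mathcal P_t\ominus\mathcal E_t)=r-k_t\ge1 .$$

We may therefore choose $\|\eta_t\|^2=q_t$ and $Z_t=0$. The resulting input is optimal and has exactly $r$ innovations.

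(c) If $r_{\min}<r_{\max}$, uniqueness fails. For the converse, (II.2) gives

$$\operatorname{span}(\xi_{t+1},Y^t)\subseteq\operatorname{span}(\xi_t,Y^{t-1},\eta_t+Z_t,\epsilon_t).$$

Counting dimensions, $k_{t+1}\le k_t+\mathbf 1\{t\in\mathcal T\}$. Since $k_1=0$, we get $k_{t_1}=0$ and $k_{t_{j+1}}\le k_{t_j}+1$. If $r_{\min}=r_{\max}$, then (II.6) forces $k_{t_j}=j-1$ for every $j$. But $\dim\mathcal P_{t_j}\le j-1$ for every optimal input. Hence $\mathcal P_{t_j}=\mathcal E_{t_j}$, all $\eta_t$ vanish, and the input is the central one.

(d) We have $Q=R-FF^T$, and convexity and compactness follow from the proof of Lemma II.1. Rank is lower semicontinuous, so the optimal inputs with $r_{\max}$ innovations form a nonempty relatively open subset of this convex set. By (a), they arise by choosing each $\eta_{t_j}$ in an open ball of dimension $j-1-k_{t_j}$. Use Gram–Schmidt bases in the spaces $\mathcal P_t\ominus\mathcal E_t$. The coordinates of the $\eta_{t_j}$ and the law of $(X,V)$ then determine each other recursively. This is a semialgebraic bijection with a product of balls, and such bijections preserve dimension. ∎

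**Remark II.1.** For PO-SS noise, $\xi_t=O_t\hat S_t$, where $\hat S_t=\mathbf E\{S_t\mid V^{t-1}\}$ and $O_t$ has rows $C_t,\ C_{t+1}A_t,\ \dots,\ C_nA_{n-1}\cdots A_t$. The central input is

$$X_t=\Lambda_tO_t\big(\hat S_t-\mathbf E\{\hat S_t\mid Y^{t-1}\}\big)+Z_t,$$

which has the form given in [2]. Moreover, $k_t=\operatorname{rank}(O_tK_tO_t^T)$, where $K_t=\operatorname{cov}(\hat S_t\mid Y^{t-1})$ solves the second Riccati equation of [2]. Thus the central input uses the largest possible number of innovations, and its Riccati equation determines the smallest.

For white noise, $k_t=0$ and $\mathcal T=\{1,\dots,n\}$. The two extremes are then the independent input and the scheme of [12].

### D. Bounds in Terms of the Noise

An innovation can occur only at a time where the noise satisfies a linear relation.

**Lemma II.3.** For each $t\in\mathcal T$ there is $v\in\mathbb R^n$ such that

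$$v_s=0\ \ (s<t),\qquad v_t=1,\qquad |v|^2\le\lambda/q_t,\qquad \Psi v=0,\qquad v^TV\perp V^{t-1}.$$

*Proof.* Take the central input and put $v=\mathbf E\{\overline ZZ_t\}/q_t$. The first two properties hold because $Z_t$ is the innovation of $\overline Z$. The third follows from

$$q_tvv^T=\operatorname{cov}\big(\mathbf E\{\overline Z\mid Z_t\}\big)\preceq Q\preceq\lambda I .$$

This also puts $v$ in the range of $Q$, so $\Psi v=0$.

For $s<t$, Lemma II.1(iii) gives $\mathbf E\{(v^TV)Y_s\}=(v^T\Psi)_s=0$. As $\overline Z$ is independent of $V$, the variable $v^TV$ is orthogonal to the first $t-1$ entries of $(I+\mathbf B)V$. These span the same space as $V^{t-1}$. ∎

Let $\mathbf H_t=(\mathbf EV_uV_s)_{u\ge t>s}$, and let $d_t$ be the rank of $\mathbf H_t$ with its first row removed. Empty matrices have rank zero.

**Theorem II.2.** Let $K_V\succ0$ and $\kappa>0$.

(a) $r_{\min}\le1+\max_td_t\le\lceil n/2\rceil$.

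(b) For PO-SS noise, $r_{\min}\le1+\max_t\operatorname{rank}A_t$.

(c) If every $\mathbf H_t$ has full rank, the optimal input is unique and $K_{Z_t}=0$ for $t>\lceil n/2\rceil$. This hypothesis holds for Lebesgue almost every $K_V$.

*Proof.* (a) Let $t\in\mathcal T$. By Lemma II.3, the first row of $\mathbf H_t$ is a combination of the other rows. Hence

$$k_t\le\dim\operatorname{span}(\xi_t)=\operatorname{rank}\mathbf H_t=d_t\le\min(t-1,n-t).$$

Now apply (II.6).

(b) For $s<t<u$ we have $\mathbf EV_uV_s=C_uA_{u-1}\cdots A_t\,\mathbf E\{S_tV_s\}$. So $d_t\le\operatorname{rank}A_t$.

(c) For $t\in\mathcal T$ the rows of $\mathbf H_t$ are dependent, so full rank means $\operatorname{rank}\mathbf H_t=t-1<n-t+1$. Thus $t\le\lceil n/2\rceil$ and $\operatorname{span}(\xi_t)=\operatorname{span}(V^{t-1})$. It follows that $\mathcal E_t=\mathcal P_t$, so $\eta_t=0$ in (II.5). The hypothesis fails only on a proper algebraic set of covariances. ∎

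**Remark II.2.** For moving average noise of exact order $m\ge1$ and $t>m$, column $t-m$ of $\mathbf H_t$ is nonzero in its first row only. Lemma II.3 then gives $\mathcal T\subseteq\{1,\dots,m\}$, which recovers the bound of [3].

### E. Sharpness and the Role of the Initial State

Fix $m\ge1$, $0<|a|<1$ and $\nu\ge0$. Let

$$V_t=aV_{t-m}+W_t,\qquad S_1=(V_{1-m},\dots,V_0)^T\sim N(0,\nu I),\tag{II.7}$$

where the $W_t$ are $N(0,1)$, independent of each other and of $S_1$. This is PO-SS noise with state dimension $m$. The initial state is known when $\nu=0$, and the noise is stationary when $\nu=1/(1-a^2)$. Put $\sigma_0=(1+a^2\nu)^{1/2}$.

**Theorem II.3.** Suppose $a^2\sigma_0\ne1$. There is $\kappa_0=\kappa_0(a,\nu)$ such that the following hold for the noise (II.7), for all $\kappa\ge\kappa_0$ and all $n\ge2m+1$.

(a) If $a^2\sigma_0>1$, then $r_{\min}=m+1$ and $r_{\max}\ge\min(2m,n-m)$.

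(b) If $a^2\sigma_0<1$, the optimal input is unique, and its innovations occur exactly at times $1,\dots,m$.

*Proof.* The variances of the $V_t$ are bounded by a constant $\sigma^2$ depending only on $(a,\nu)$. We write $o(1)$ for quantities that tend to zero as $\kappa\to\infty$, uniformly in $m$, $n$ and the time indices. By Lemma II.1(iv), $\lambda\to\infty$, and $p_t=\mathbf EX_t^2$ equals $\lambda(1+o(1))$.

*Step 1: the sufficient statistic.* Changing the signs of $X_t$ and $V_t$ on one residue class modulo $m$ preserves the noise law and optimality. By Lemmas II.1 and II.2, $\Psi$ has no entries linking different classes, and entries of $(X_t,\xi_t,Y^{t-1})$ in different classes are independent.

Put $e_s=V_s-\mathbf E\{V_s\mid Y^s\}$. The entries of $\xi_t$ span the same space as the $V_s$ with $\max(1,t-m)\le s<t$ and $s\le n-m$. By the independence of the classes, $\mathcal E_t$ is spanned by the corresponding $e_s$, and these are mutually orthogonal. Only $e_{t-m}$ among them can be correlated with $X_t$.

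Let $\beta_t=\mathbf E\{X_tV_t\}/\sqrt{p_t}$. Let $g_t=|a|\,\|e_{t-m}\|$ for $t>m$, and $g_t=0$ for $t\le m$. Then $|\beta_t|\le g_t\le\sigma$. The variable $\widetilde V_t=V_t-\mathbf E\{V_t\mid Y^{t-1}\}$ has variance $L_{tt}^2+g_t^2$, where $L_{tt}=\sigma_0\ge1$ for $t\le m$ and $L_{tt}=1$ afterwards.

The output innovation is $I_t=X_t+\widetilde V_t$. The pairs $(\widetilde V_t,I_t)$ and $(\widetilde V_t,X_t)$ have the same Gram determinant, so

$$\|e_t\|^2\|I_t\|^2=p_t(L_{tt}^2+g_t^2-\beta_t^2).$$

Since $\|I_t\|^2=p_t(1+o(1))$,

$$g_{t+m}^2=a^2(L_{tt}^2+g_t^2-\beta_t^2)+o(1).\tag{II.8}$$

In particular, $g_t\ge|a|-o(1)$ for $t>m$, and $g_t=|a|\sigma_0+o(1)$ for $m<t\le2m$. For large $\kappa$ it follows that

$$k_t=t-1\ \ (t\le m+1),\qquad q_t=p_t\ \ (t\le m),\qquad q_t=p_t\Big(1-\frac{\beta_t^2}{g_t^2}\Big)\ \ (t>m).\tag{II.9}$$

*Step 2: the matrix $\Psi$.* Put $\gamma_t=\mathbf EV_tY_t=\sqrt\lambda\,(\beta_t+o(1))$, and set $\gamma_t=\beta_t=0$ for $t\le0$. By Lemma II.1(iii) and (iv),

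$$\Psi_{t+jm,t}=a^j\gamma_t\quad(j\ge1),\qquad \Psi_{tt}=\gamma_t+O(\lambda^{1/4}).$$

Let $\Theta$ be the matrix of the filter $x_t\mapsto x_t-ax_{t-m}$, with $x_t=0$ for $t\le 0$. Without the $O(\lambda^{1/4})$ terms, $\Theta\Psi\Theta^T$ would be diagonal with entries $\gamma_t-a^2\gamma_{t-m}$. Hence, in operator norm,

$$\lambda^{-1/2}\,\Theta\Psi\Theta^T=\operatorname{diag}(\delta_t)+o(1),\qquad \delta_t=\beta_t-a^2\beta_{t-m}.\tag{II.10}$$

Since $\Psi\succeq0$, we have $\delta_t\ge-o(1)$ and $\beta_t\ge-o(1)$. Together with (II.9), this gives

$$\beta_t=g_t\ge|a|-o(1)\qquad\text{if }t>m\text{ and }t\notin\mathcal T.\tag{II.11}$$

*Step 3: proof of (a).* Let $m<t\le\min(2m,n-m)$, and suppose $t\notin\mathcal T$. By (II.11) and (II.8), $\beta_t=|a|\sigma_0+o(1)$ and $\beta_{t+m}\le g_{t+m}=|a|+o(1)$. Thus

$$\delta_{t+m}\le|a|(1-a^2\sigma_0)+o(1),$$

which contradicts $\delta_{t+m}\ge-o(1)$ for large $\kappa$. So $\mathcal T$ contains $1,\dots,\min(2m,n-m)$, and in particular $m+1$. As $k_{m+1}=m$, (II.6) and Theorem II.2(b) prove (a).

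*Step 4: proof of (b).* Let $t\in\mathcal T$ with $t>m$. Take $v$ from Lemma II.3 and set its entries outside the class of $t$ to zero, which preserves the listed properties. Put $u=\Theta^{-T}v$, so that $u_s=\sum_{j\ge0}a^jv_{s+jm}$.

The relation $v^TV\perp V_{t-m}$ says that $u_t=0$. Therefore $t+m\le n$, the vector $u$ is supported on $t+m,t+2m,\dots$, and

$$u_{t+m}=-1/a,\qquad |u|^2\le(1-|a|)^{-2}\lambda/q_t .$$

From $\Psi v=0$ and (II.10),

$$\sum_s\delta_su_s^2\le o(1)\,|u|^2.\tag{II.12}$$

As all $\delta_s\ge-o(1)$, this implies $\delta_{t+m}\,q_t/\lambda\le o(1)$. By (II.9),

$$\delta_{t+m}\,(g_t^2-\beta_t^2)\le o(1).$$

This inequality holds for all $m<t\le n-m$, because the second factor vanishes outside $\mathcal T$. One of the two factors is therefore at most $o(1)$. Using (II.8) in the second case, we obtain

$$\beta_{t+m}\le\max(a^2\beta_t,|a|)+o(1),\qquad m<t\le n-m.$$

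Also $\beta_t\le|a|\sigma_0+o(1)$ for $t\le2m$. So $\beta^*=\max_t\beta_t$ satisfies $\beta^*\le\max(a^2\beta^*,|a|\sigma_0)+o(1)$. Since $a^2<1$, it follows that $\beta^*\le|a|\sigma_0+o(1)$.

Now suppose that $t=\max\mathcal T$ exceeds $m$. By (II.12), some $s>t$ has $\delta_s\le o(1)$. Since $s\notin\mathcal T$, (II.11) gives

$$|a|-o(1)\le\beta_s\le a^2\beta^*+o(1)\le|a|\,a^2\sigma_0+o(1),$$

which is impossible for large $\kappa$. Hence $\mathcal T=\{1,\dots,m\}$. As $k_m=m-1$, Theorem II.1 gives $r_{\min}=r_{\max}=m$ and uniqueness. ∎

**Remark II.3.** In the stationary case, $a^2\sigma_0>1$ means $a^4+a^2>1$, which is the threshold in R3). Taking $m=\lfloor(n-1)/2\rfloor$ shows that the bound $\lceil n/2\rceil$ is attained for every $n\ge3$.

For $m=1$, above the threshold and at large power, no input built on a single Gaussian symbol attains $C_n^{fb}(\kappa)$ for any $n\ge3$. This includes Butman's scheme [13]. With a known initial state we have $\sigma_0=1$, and one symbol suffices at large power. The distinction between known and unknown initial states, stressed in [2], thus changes the dimension of the optimal input.

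### F. Stationary Noise: A Bound for Every Optimal Input

Theorem II.2 bounds $r_{\min}$, and its bound can grow with $n$ when the noise has no finite realization. The next theorem bounds $r_{\max}$ without assuming a realization. The proof shows that $\Psi$ is close to a Toeplitz matrix, and that this limits its kernel.

**Theorem II.4.** Let $(V_t)_{t\in\mathbb Z}$ be stationary, with a spectral density that is strictly positive, real-analytic on the circle, and not constant. For each $\kappa>0$ there is a finite $r_0$ such that $r_{\max}\le r_0$ for all $n$.

*Proof.* Since $\Psi Q=0$, it suffices to bound $\dim\ker\Psi$. The letter $c$ denotes positive constants that depend only on the noise and $\kappa$, and may change from line to line.

Let $\sigma^2=\mathbf EV_t^2$, and write $V_t-\mathbf E\{V_t\mid V_{-\infty}^{t-1}\}=\ell\,\epsilon_t^\infty$ with $\|\epsilon_t^\infty\|=1$. Then $0<\ell<\sigma$. The logarithm of the spectral density is real-analytic, so the outer spectral factor and its reciprocal are analytic on a disc of radius greater than one. The moving average and autoregressive coefficients therefore decay exponentially. Truncating these two expansions gives, for some $\rho\in(0,1)$,

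$$\|\mathbf E\{V_t\mid V^s\}\|\le c\rho^{t-s}\ \ (s<t),\qquad 0\le L_{tt}-\ell\le c\rho^t,\qquad \|\epsilon_t-\epsilon_t^\infty\|\le c\rho^t.\tag{II.13}$$

In particular, $0\le\log\det K_V-n\log\ell^2\le c$.

*Step 1: uniform bounds.* By Lemma II.1(iv), the quantities $\lambda$, $R_{tt}$, $\|X_t\|$ and $|U_{st}|$ are at most $c$. Comparing the optimum with $X=0$ in the Lagrangian, and using Hadamard's inequality, gives

$$n\kappa\le\lambda(\log\det R-\log\det K_V)\le c\lambda n .$$

So $\lambda\ge1/c$. For $s<t$ we have $\Psi_{ts}=\mathbf E\{\mathbf E\{V_t\mid V^s\}Y_s\}$. Together with (II.13) and Lemma II.1(iv), this yields

$$|\Psi_{ts}|\le c\rho^{|t-s|},\qquad \|R\|\le c,\qquad \Psi_{tt}\ge\sum_{s<t}L_{ts}^2=\sigma^2-L_{tt}^2 .\tag{II.14}$$

*Step 2: approximate shift invariance.* As in the stationarization argument of [5], apply an optimal pair $(\mathbf B,Q)$ on consecutive blocks of length $n$, with independent copies of $\overline Z$. The joint law is invariant under shifts by $n$. Fix $0<j<n$, and let $X',V',Y'$ be the restrictions to times $j+1,\dots,j+n$. Then $V'$ has covariance $K_V$, and $\mathbf E|X'|^2=n\kappa$. Let $R'$ be the covariance of $Y'$.

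Write $H$ for differential entropy. The blocks of $\overline Z$ are independent, so for every $i\ge1$,

$$H(Y^{in})-H(V^{in})=I(\overline Z^{in};Y^{in})\ge i\,C_n^{fb}(\kappa).$$

By subadditivity and periodicity, $H(Y^{in})\le(i-1)H(Y')+H(Y^j)+H(Y_{j+1}^n)$. Divide by $i$ and let $i\to\infty$. This gives

$$\log\det R'\ge\log\det R-\log\det K_V+n\log\ell^2\ge\log\det R-c.\tag{II.15}$$

Next let $\epsilon'=L^{-1}V'$ and $F'=\mathbf E\{Y'\epsilon'^T\}$, so that $R'\succeq F'F'^T$. Equality of the energies gives $\operatorname{tr}(R'-R)=2\langle L,F'-F\rangle$. Since $\Phi\succeq0$ and $\Phi Q=0$,

$$\operatorname{tr}\big(\Phi(R'-R)\big)\ge\operatorname{tr}(F'^T\Phi F')-\operatorname{tr}(F^T\Phi F)\ge2\langle L+U,F'-F\rangle .$$

Subtracting, and using $F_{st}=L_{st}$ for $s\le t$,

$$\lambda\operatorname{tr}(R^{-1}R'-I)\le-2\langle U,F'-F\rangle=-2\sum_{s\le t}U_{st}\,\mathbf E\{X'_s\epsilon'_t\}.$$

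For $s\le t$, the variable $X_s'$ is independent of $\epsilon^\infty_{j+t}$. So $|\mathbf E\{X_s'\epsilon_t'\}|\le c\rho^t$ by (II.13) and stationarity. As $\sum_tt\rho^t<\infty$, we obtain $\operatorname{tr}(R^{-1}R'-I)\le c$.

Combining this with (II.15), the eigenvalues $x_i$ of $R^{-1/2}R'R^{-1/2}$ satisfy

$$\sum_i(x_i-1-\log x_i)\le c .$$

The terms are nonnegative, so each $x_i\le c$, and hence $\sum_i(x_i-1)^2\le c$. Since $\|R\|\le c$, we conclude that $\|R'-R\|_F\le c$.

For $s,t\le n-j$ we have $R'_{ts}=R_{t+j,s+j}$. So for every $k\ge0$,

$$\sum_{t=1}^{n-k-j}(\Psi_{t+j,t+j+k}-\Psi_{t,t+k})^2\le c .$$

Let $\psi_k^{(n)}=\psi_{-k}^{(n)}$ be the mean of the $k$th diagonal of $\Psi$. Summing over $j=1,\dots,n-k-1$ and dividing by $n-k$ gives

$$\sum_{t=1}^{n-k}\big(\Psi_{t,t+k}-\psi_k^{(n)}\big)^2\le c.\tag{II.16}$$

*Step 3: the kernel.* Suppose $\dim\ker\Psi\to\infty$ along a sequence of block lengths. Pass to a subsequence on which $\psi_k^{(n)}\to\psi_k$ for every $k$. By (II.14), $|\psi_k|\le c\rho^{|k|}$ and $\psi_0\ge\sigma^2-\ell^2>0$. Thus $f(z)=\sum_k\psi_kz^k$ is analytic and not identically zero on $\rho<|z|<1/\rho$.

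Choose $\tau\in(1,1/\rho)$ with $\mu=\min_{|z|=\tau}|f(z)|>0$. With $c$ as in (II.14), choose $k_0$ such that $\sum_{|k|>k_0}c(\rho\tau)^{|k|}\le\mu/4$.

The matrix $T$ with entries $T_{ts}=\tau^{s-t}\Psi_{ts}$ is similar to $\Psi$. Let $\Gamma$ be the $n\times n$ circulant with symbol $\sum_{|k|\le k_0}\psi_k^{(n)}\tau^kz^k$. For large $n$ in the subsequence, this symbol has modulus at least $\mu/2$ on the unit circle. Circulants are normal, so $|\Gamma x|\ge\mu|x|/2$ for all $x$.

Write $T=\Gamma+T_1+T_2$, where $T_2$ is the part of $T$ outside the band $|t-s|\le k_0$. Then $\|T_2\|\le\mu/4$. The entries of $T_1$ are the deviations in (II.16) multiplied by $\tau^k$, $|k|\le k_0$, together with at most $k_0(k_0+1)$ bounded corner entries. Hence $\|T_1\|_F$ is bounded in $n$.

For $x\in\ker T$ we have $|T_1x|\ge|\Gamma x|-|T_2x|\ge\mu|x|/4$. Summing squares over an orthonormal basis of $\ker T$ gives

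$$\dim\ker\Psi=\dim\ker T\le16\|T_1\|_F^2/\mu^2 ,$$

a contradiction. ∎

White noise has $r_{\max}=n$, so the hypothesis that the spectral density is not constant cannot be dropped.

### G. Consequence for Coding

The standard amplitude modulation argument of [12] turns the count into a code. Power is averaged over messages and noise, as in (I.1).

**Corollary II.1.** Let $r=r_{\min}$ and $g\ge2$. There is a linear feedback code of length $n$ satisfying (I.1), with at least $g^{-r}\exp C_n^{fb}(\kappa)$ messages and maximal error probability at most $r\,e^{-3g^2/8}$.

*Proof.* Take an optimal input with $Q=GG^T$, where $G$ has $r$ columns. After a rotation, $G^T(FF^T)^{-1}G=\operatorname{diag}(s_1,\dots,s_r)$ with $s_i>0$, and $\prod_i(1+s_i)=\exp(2C_n^{fb}(\kappa))$.

Put $M_i=\lceil\sqrt{1+s_i}/g\rceil$, so that $\prod_iM_i$ is at least the stated number of messages. If $M_i=1$, set $\theta_i=0$. Otherwise let $\theta_i$ be uniform on $M_i$ equally spaced points with mean zero and variance one, independently over $i$. Send $X=\mathbf BV+G\theta$. This is causal because $V_s=Y_s-X_s$, and it satisfies (I.1).

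Weighted least squares recovers $\theta_i$ with an $N(0,1/s_i)$ error. If $M_i\ge2$, then $M_i\le2\sqrt{1+s_i}/g$, so $M_i^2-1\le4s_i/g^2$. Half the spacing is $\sqrt{3/(M_i^2-1)}\ge g\sqrt{3/(4s_i)}$. Each coordinate is therefore decoded wrongly with probability at most $e^{-3g^2/8}$. ∎

By Theorem II.2(b), $r$ is bounded in $n$ for PO-SS noise of bounded state dimension. This covers the unstable autoregressive examples of [11], where the independent input component was found numerically to have positive power and an explicit scheme was left open. By Theorem II.4, $r$ is also bounded at fixed power for nonconstant, strictly positive, real-analytic spectra.

## III. Conclusion

The sufficient statistic of [2] determines the whole set of optimal Cover and Pombra inputs. The only freedom is to replace all or part of an innovation by an old estimation error that no longer bears on the future noise. This gives the exact range of the number of innovations, a criterion for uniqueness, and sharp bounds in terms of the noise. Two questions are not settled here: an explicit value of $r_0$ in Theorem II.4, and the location of the transition in Theorem II.3 at moderate power.
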